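# Preserving semantics in Bayesian knowledge bases with feedback loops

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge engineer who attaches a weight to a rule expects it to remain a conditional probability as the knowledge base grows. Santos, Santos and Shimony proved this for Bayesian knowledge bases that are stable and complete, conditions that exclude feedback loops. We prove it for possibly incomplete bases with loops, provided that the weights can be filled out to local probability tables and that the loops are sufficiently damped.

Define the *softness* of a variable as the least ratio between two probabilities that its table gives to the same value. Suppose that every variable lies on at most $D$ loops and that the softnesses on every loop sum to at least $4+4\ln D$. Then some joint distribution has every weight as an exact conditional probability. The number of variables, the number of values and the length of rules are unrestricted, and deterministic rules may lie on loops. The bound is optimal within a factor 4 for $D=1$, and within a factor $O(\ln\ln\ln D)$ for large $D$.

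The result follows from a small-gain criterion. This criterion also controls the probabilities of inferences, and a conservative form of it can be checked in polynomial time.

*Keywords:* Bayesian knowledge bases; Probabilistic semantics; Knowledge acquisition; Feedback; Compatibility of conditionals

## 1. Introduction

Knowledge bases are built a few rules at a time. Under uncertainty, this is workable only if the number attached to a rule keeps its meaning when other rules arrive. Bayesian networks secure this by forbidding directed cycles: whatever tables the engineer supplies, their product is a distribution with those tables as its conditional probabilities.

Bayesian knowledge bases (BKBs) [13] replace tables by "if-then" rules and permit both incompleteness and cycles. Santos, Santos and Shimony [14] asked whether the meaning of the weights survives this freedom. Their Theorem 3.13 shows that it does when the base is stable, assignment complete and probabilistically complete. They also study when a partial base can be completed.

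Completion, however, is incompatible with feedback. In the aquarium example of [14], waste affects acidity, acidity affects stress, stress affects appetite, and appetite affects waste. The antecedents of these four rules can hold together, and Proposition 2.1 below shows that no such base has an assignment complete extension. The question that motivates [14] therefore remains for its own example. When can an engineer write down a feedback loop and still trust the weights?

Earlier work on cycles takes several routes. Contingent Bayesian networks [10] admit cycles that are broken in each context. Other models renormalize the product of the tables [7,15], after which the tables need not be conditional probabilities. Tulupyev and Nikolenko [18] and Baier et al. [2] retain the tables as constraints and observe that these may have no solution. This is an instance of the compatibility problem for conditional distributions [1,5]. We seek a condition that guarantees a solution and is insensitive to the particular weights.

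Throughout, we assume that the weights applicable to a variable can be filled out to a distribution on its values. A *loop* is a minimal set of variables carrying a cycle of rules whose antecedents can hold together. Our results are as follows.

- If the gain of the loops through each variable is small relative to its softness, and every loop contains a damped variable, then all weights are exact conditional probabilities of one distribution (Theorem 3.5). The probability of each inference stays within an explicit factor of the product of its weights (Theorem 3.6).
- If each variable lies on at most $D$ loops, total softness $4+4\ln D$ on each loop suffices (Theorem 3.7).
- Total softness 1 does not suffice when $D=1$. For large $D$, total softness $c\ln D/\ln\ln\ln D$ does not suffice, where $c>0$ is a constant (Theorems 3.11 and 3.12).

The construction splits each table into a part that ignores the antecedents and a part that reads them. It then discards every term in which all variables of a loop read their antecedents. The resulting error can be bounded in each world separately, which is why the length of the rules plays no role. A fixed-point argument removes the error.

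Several ingredients are classical. The splitting is Doeblin's, and its use with percolation resembles [4]. The form of the criterion recalls the Lovász local lemma [6], and its name comes from control theory [19]. Lemma 3.1, which we use as a tool, is related to fixed-point theorems for Boolean networks [12,16] and to consistent processes without causal order [3,17].

Section 2 gives the definitions. Section 3 proves the results and relates them to incremental acquisition.

## 2. Bayesian knowledge bases

Let $V$ be a set of $n$ variables, each with a finite set of values. A *world* $x$ assigns a value $x_A$ to every $A\in V$.

**Definition 2.1.** A *rule for* $A$ has the form $R:\operatorname{ant}(R)\Rightarrow A=a$ and a weight $P(R)\in[0,1]$. Its antecedent is a possibly empty conjunction of assignments to distinct variables other than $A$. Its consequent $\operatorname{con}(R)$ is $A=a$. The rule *applies* in $x$ if $x$ satisfies its antecedent, whatever the value of $A$.

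**Definition 2.2.** A *BKB* is a finite set $B$ of rules such that, in every world, the applicable rules for any one variable have distinct consequents and total weight at most 1.

This restates Definition 2.4 of [14].

**Definition 2.3.** A *model* of $B$ is a distribution $p$ on worlds such that, for every $R\in B$,
$$p(\operatorname{con}(R)\wedge\operatorname{ant}(R))=P(R)\,p(\operatorname{ant}(R)).$$

**Notation.** Let $\sigma_A(x)$ be the set of rules for $A$ that apply in $x$. The sets that arise in this way are the *situations* of $A$. A *table* for $A$ is a real array $q_A(a\mid\sigma)$ indexed by values and situations. We abbreviate $q_A(x_A\mid\sigma_A(x))$ to $q_A(x)$.

**Definition 2.4.** Tables $\theta=(\theta_A)$ *fill out* $B$ if each $\theta_A(\cdot\mid\sigma)$ is a probability distribution, and $\theta_A(a\mid\sigma)=P(R)$ whenever $R\in\sigma$ has consequent $A=a$.

Such tables exist unless some situation has a rule for every value and total weight below 1. Mass that the rules leave unassigned may be distributed in any way. From now on, we fix tables $\theta$ that fill out $B$.

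The antecedent of a rule $R$ for $A$ is the disjoint union of the events $\{\sigma_A=\sigma\}$ with $R\in\sigma$. Hence $p$ is a model whenever
$$p(A=a,\ \sigma_A=\sigma)=\theta_A(a\mid\sigma)\,p(\sigma_A=\sigma)\qquad\text{for all }A,a,\sigma. \tag{1}$$

**Definition 2.5.** The *softness* of $A$ is
$$s_A=\min_{a,\sigma,\sigma'}\frac{\theta_A(a\mid\sigma)}{\theta_A(a\mid\sigma')}$$
if all entries of $\theta_A$ are positive, and $s_A=0$ otherwise. For $C\subseteq V$, put $s(C)=\sum_{A\in C}s_A$.

Thus $0\le s_A\le1$. For example, a table with entries between $1/3$ and $2/3$ has softness at least $1/2$.

**Definition 2.6.** A *live cycle* is a sequence of rules $R_1,\dots,R_\ell$ for distinct variables $A_1,\dots,A_\ell$ such that

- $A_i$ occurs in $\operatorname{ant}(R_{i+1})$, with indices taken cyclically, and
- all $\ell$ rules apply in some one world.

A *loop* is a set that is minimal under inclusion among the variable sets of live cycles. A set of variables is *loop-free* if it contains no loop.

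Cycles whose antecedents contradict one another are therefore ignored.

We recall two further notions from [14]. An *inference* $I$ contains one rule for each variable in a set $H(I)$. Its consequents form an assignment $V(I)$ that includes all of its antecedents, and its rules can be ordered so that antecedents mention only variables concluded earlier. Its weight is $P(I)=\prod_{R\in I}P(R)$. A BKB is *assignment complete* if every world is $V(I)$ for some inference $I$.

**Proposition 2.1.** *A BKB with a loop has no assignment complete extension.*

**Proof.** Let $R_1,\dots,R_\ell$ be a live cycle that applies in $x$, and let $C$ be its set of variables. Let $y$ agree with the consequents of these rules on $C$ and with $x$ elsewhere.

Suppose an extension has an inference for $y$. Let $A_i$ be the first variable of $C$ that this inference concludes, by a rule $R'$. The antecedent of $R'$ avoids $C$, so $R'$ applies in $x$. It has the same consequent as $R_i$, so $R'=R_i$. But $\operatorname{ant}(R_i)$ mentions a variable of $C$, a contradiction. $\square$

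## 3. Semantics

We first show that products of tables behave as in a Bayesian network when only a loop-free set of variables reads its antecedents. We then combine such products to obtain models of bases with loops.

### 3.1. Products over loop-free sets

**Lemma 3.1.** *Let $K$ be loop-free. For each $A$, let $q_A$ be a table whose sum $z_A=\sum_a q_A(a\mid\sigma)$ is independent of $\sigma$. For $A\notin K$, suppose that the table itself is independent of $\sigma$. Then:*

1. $\displaystyle\sum_x\prod_A q_A(x)=\prod_A z_A$.
2. *For $A\in K$ and any situation $\sigma$ of $A$, the following sum is independent of $a$:*
$$\sum_{x:\ x_A=a,\ \sigma_A(x)=\sigma}\ \prod_{Y\ne A}q_Y(x).$$

**Proof.** For $A\in K$, extend $q_A(\cdot\mid\tau)$ to all sets $\tau$ of rules for $A$, keeping the sum $z_A$. Define
$$\Delta_{A,\tau}(a)=\sum_{\upsilon\subseteq\tau}(-1)^{|\tau\setminus\upsilon|}q_A(a\mid\upsilon).$$
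The sum of $\Delta_{A,\tau}(a)$ over $a$ is $z_A$ when $\tau=\emptyset$, and zero otherwise. By Möbius inversion,
$$q_A(x)=\sum_\tau \mathbf 1[\text{all rules of }\tau\text{ apply in }x]\,\Delta_{A,\tau}(x_A).$$
For $A\notin K$, the same formula holds with the single term $\tau=\emptyset$.

Expand $\prod_Aq_A(x)$ into terms indexed by families $(\tau_A)$, and sum each term over $x$. The term in which every $\tau_A$ is empty contributes $\prod_Az_A$.

For any other term, let $S=\{A:\tau_A\ne\emptyset\}\subseteq K$. The term vanishes unless all its rules apply in a common world, so suppose they do. Draw an arc $A\to Y$ within $S$ when a rule of $\tau_Y$ mentions $A$ in its antecedent. A directed cycle would give a live cycle inside $K$. Hence some $A\in S$ has no outgoing arc. The value $x_A$ then occurs only in the factor $\Delta_{A,\tau_A}(x_A)$, and summing over it gives zero. This proves part 1.

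For part 2, take two values $a\ne a'$. Replace $q_A$ by the table with entry $1$ at $(a,\sigma)$, entry $-1$ at $(a',\sigma)$, and zeros elsewhere. Now $z_A=0$, and part 1 says that the sums for $a$ and $a'$ agree. $\square$

### 3.2. Loop gain

For $t\in[0,1]^V$, let $O_t$ be the random set that contains each $A$ independently with probability $t_A$. Put
$$f(t)=\Pr[O_t\text{ is loop-free}].$$
The function $f$ is nonincreasing in each coordinate.

**Definition 3.1.** Given $r\in[0,1]^V$, call $A$ *rigid* if $r_A=1$ and *damped* otherwise. The vector $r$ is *admissible* if the set of rigid variables is loop-free. The *loop gain* at $A$ is
$$\gamma_A=\Pr[\,C\setminus\{A\}\subseteq O_r\text{ for some loop }C\ni A\,].$$

By the union bound,
$$\gamma_A\le\sum_{C\ni A}\ \prod_{Y\in C\setminus\{A\}}r_Y, \tag{2}$$
where the sum ranges over loops.

**Lemma 3.2.** *Let $r$ be admissible, and let $t,t'\le r$ differ only in coordinate $A$. Then $f(t)>0$ and $f(t')\ge(1-\gamma_A)f(t)$.*

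**Proof.** With positive probability $O_t$ contains no damped variable, and it is then loop-free. So $f(t)>0$.

Let $f_0$ and $f_1$ be the values of $f$ when coordinate $A$ is set to 0 and 1. Both $f(t)$ and $f(t')$ lie in $[f_1,f_0]$. The difference $f_0-f_1$ is the probability that the following two events both occur:

- $O_t\setminus\{A\}$ is loop-free;
- $O_t$ contains $C\setminus\{A\}$ for some loop $C\ni A$.

The first event is decreasing and has probability $f_0$. The second is increasing and has probability at most $\gamma_A$. Harris's inequality [8] states that, under a product measure, an increasing and a decreasing event are nonpositively correlated. Thus $f_0-f_1\le\gamma_Af_0$, which gives the claim. $\square$

**Definition 3.2.** Let $r$ be admissible, and let $\psi=(\psi_A)$ be tables of probability distributions. A *floor* for $\psi$ is a family $m_A(a)$ such that $m_A=0$ for rigid $A$, and
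$$0<(1-r_A)\psi_A(a\mid\sigma)\le m_A(a)\le\psi_A(a\mid\sigma)$$
for damped $A$ and all $a,\sigma$.

Given a floor, set $t_A(x)=1-m_A(x_A)/\psi_A(x)$ for damped $A$, and $t_A(x)=1$ for rigid $A$. Also set $\bar t_A=1-\sum_am_A(a)$. Both $t_A(x)$ and $\bar t_A$ lie in $[0,r_A]$. Define
$$p_\psi(x)=\frac{f(t(x))}{f(\bar t)}\prod_A\psi_A(x). \tag{3}$$

This is the usual product of tables, multiplied by a correction for the loops. When there are no loops, the correction is 1. By Lemma 3.2 it is always positive.

**Lemma 3.3.** *The function $p_\psi$ is a probability distribution. For each $A$ and $\sigma$, there is a number $W\ge0$ such that, for every $a$,*
$$(1-\gamma_A)\,p_\psi(A=a,\sigma_A=\sigma)\ \le\ \psi_A(a\mid\sigma)\,W\ \le\ p_\psi(A=a,\sigma_A=\sigma). \tag{4}$$
*If $A$ is rigid, the second inequality is an equality.*

**Proof.** We have $\psi_Y(x)t_Y(x)=\psi_Y(x)-m_Y(x_Y)$ and $\psi_Y(x)(1-t_Y(x))=m_Y(x_Y)$. Therefore
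$$f(t(x))\prod_Y\psi_Y(x)=\sum_{K\text{ loop-free}}\ \prod_{Y\in K}\bigl(\psi_Y(x)-m_Y(x_Y)\bigr)\prod_{Y\notin K}m_Y(x_Y). \tag{5}$$
By Lemma 3.1(1), the term for $K$ sums over $x$ to $\prod_{Y\in K}\bar t_Y\prod_{Y\notin K}(1-\bar t_Y)$. These numbers add up to $f(\bar t)$, so $p_\psi$ has total mass 1.

Now let $p^A(x)$ be obtained from (3) by replacing $t_A(x)$ with 1 in the numerator. By Lemma 3.2 and the monotonicity of $f$,
$$(1-\gamma_A)p_\psi(x)\le p^A(x)\le p_\psi(x)\qquad\text{for every }x.$$
If $A$ is rigid, then $p^A=p_\psi$.

Expand $p^A$ as in (5). Only loop-free sets $K\ni A$ occur, and the factor for $A$ in every term is $\psi_A(x)$. By Lemma 3.1(2), the sum of $p^A$ over the event $\{A=a,\sigma_A=\sigma\}$ equals $\psi_A(a\mid\sigma)W$, with $W$ independent of $a$. Summing the pointwise bounds over this event gives (4). $\square$

This already yields an explicit approximate semantics, in which the weights need no adjustment.

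**Theorem 3.4.** *Suppose that the variables of softness zero form a loop-free set. Take $r_A=1-s_A$, and take $m_A(a)=\min_\sigma\theta_A(a\mid\sigma)$ for damped $A$. Let $R$ be a rule for $A$ with $p_\theta(\operatorname{ant}(R))>0$. If $\gamma_A<1$, then*
$$(1-\gamma_A)P(R)\le p_\theta(\operatorname{con}(R)\mid\operatorname{ant}(R))\le\frac{P(R)}{1-\gamma_A}.$$
*Moreover, $\gamma_A\le\sum_{C\ni A}e^{\,1-s(C)}$.*

**Proof.** By Definition 2.5, $m$ is a floor for $\theta$. Summing (4) over $a$ gives
$$(1-\gamma_A)\,p_\theta(\sigma_A=\sigma)\le W\le p_\theta(\sigma_A=\sigma).$$
Substitute these bounds into (4) and sum over $\sigma\ni R$. The last assertion follows from (2), since $1-s_Y\le e^{-s_Y}$ and $s_A\le1$. $\square$

### 3.3. Conditional probabilities

With some softness to spare, the error in Theorem 3.4 can be removed completely.

**Theorem 3.5** (Small gain). *Let $\theta$ fill out $B$. Suppose that some admissible $r$ satisfies*
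$$1-r_A\ \le\ s_A(1-\gamma_A)^2\qquad\text{for every }A. \tag{6}$$
*Then $B$ has a model $p$, and $p(x)>0$ exactly when $\prod_A\theta_A(x)>0$.*

Condition (6) holds automatically at rigid variables, so their tables are unrestricted.

**Proof.** For damped $A$, condition (6) implies $s_A>0$ and $\gamma_A<1$. Let $\Psi$ consist of the tables of distributions $\psi$ such that $\psi_A=\theta_A$ for rigid $A$, and
$$(1-\gamma_A)\theta_A(a\mid\sigma)\le\psi_A(a\mid\sigma)\le\frac{\theta_A(a\mid\sigma)}{1-\gamma_A} \tag{7}$$
for damped $A$. This set is compact and convex, and it contains $\theta$.

For damped $A$, put $m_A(a)=(1-\gamma_A)\min_\sigma\theta_A(a\mid\sigma)$. By (6) and (7),
$$(1-r_A)\psi_A(a\mid\sigma)\le s_A(1-\gamma_A)\theta_A(a\mid\sigma)\le m_A(a)\le\psi_A(a\mid\sigma).$$
So $m$, extended by zero at rigid variables, is a floor for every $\psi\in\Psi$. The distribution $p_\psi$ depends continuously on $\psi$. Its support is $\{x:\prod_A\theta_A(x)>0\}$, independently of $\psi$.

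We define a map $T$ on $\Psi$ one situation at a time. If $A$ is rigid, or if $\sigma$ does not occur in the support, let $T(\psi)_A(\cdot\mid\sigma)=\theta_A(\cdot\mid\sigma)$. Otherwise, put
$$\lambda_a=\frac{p_\psi(A=a,\sigma_A=\sigma)}{\psi_A(a\mid\sigma)},\qquad
T(\psi)_A(a\mid\sigma)=\frac{\theta_A(a\mid\sigma)/\lambda_a}{\sum_b\theta_A(b\mid\sigma)/\lambda_b}.$$
In this case (4) gives $W>0$ and $W\le\lambda_a\le W/(1-\gamma_A)$ for every $a$. The ratio of $T(\psi)_A(a\mid\sigma)$ to $\theta_A(a\mid\sigma)$ is $1/\lambda_a$ divided by a weighted average of the numbers $1/\lambda_b$. It therefore lies between $1-\gamma_A$ and $1/(1-\gamma_A)$.

Thus $T$ is a continuous map of $\Psi$ into itself. By Brouwer's theorem it has a fixed point $\psi$. Let $p=p_\psi$.

We verify (1). For rigid $A$, it follows from the equality in Lemma 3.3. For a situation outside the support, both sides vanish. In the remaining case,
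$$p(A=a,\sigma_A=\sigma)=\lambda_a\psi_A(a\mid\sigma)=\frac{\theta_A(a\mid\sigma)}{\sum_b\theta_A(b\mid\sigma)/\lambda_b}.$$
The denominator is independent of $a$, so (1) holds here as well. $\square$

Reasoning in a BKB multiplies the weights along an inference. The same model justifies this calculation up to a factor that involves only the variables of the inference.

**Theorem 3.6.** *Let $p$ be the model constructed in Theorem 3.5, and let $I$ be an inference. Let $\Gamma$ be the product of $1-\gamma_A$ over the damped variables in $H(I)$. Then*
$$\Gamma^2P(I)\le p(V(I))\le\Gamma^{-2}P(I).$$

**Proof.** Let $x$ extend $V(I)$. Every rule of $I$ applies in $x$, so $\prod_{A\in H(I)}\theta_A(x)=P(I)$. By (7), the product $\prod_{A\in H(I)}\psi_A(x)$ lies between $\Gamma P(I)$ and $\Gamma^{-1}P(I)$.

Let $t'(x)$ agree with $\bar t$ on $H(I)$ and with $t(x)$ elsewhere. This changes only damped coordinates. Applying Lemma 3.2 to them one at a time shows that $f(t(x))/f(t'(x))$ lies in $[\Gamma,\Gamma^{-1}]$.

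It remains to show that
$$\sum_{x\supseteq V(I)}f(t'(x))\prod_{A\notin H(I)}\psi_A(x)=f(\bar t).$$
Expand over loop-free sets $K$ as in (5). For $A\in H(I)$, use the point mass at its value in $V(I)$, multiplied by $\bar t_A$ if $A\in K$ and by $1-\bar t_A$ otherwise. Lemma 3.1(1) then gives the identity, exactly as in Lemma 3.3. $\square$

We now express the criterion in terms of softness alone.

**Theorem 3.7.** *Let $\theta$ fill out $B$, and let $0<\eta<1$. Suppose that*
$$\sum_{C\ni A}\exp\bigl(-(1-\eta)^2(s(C)-1)\bigr)\le\eta\qquad\text{for every }A. \tag{8}$$
*Then Theorems 3.5 and 3.6 apply, with every $\gamma_A\le\eta$.*

*In particular, let $D\ge1$. If every variable lies on at most $D$ loops and every loop satisfies*
$$s(C)\ge4+4\ln D,$$
*then $B$ has a model.*

**Proof.** Take $r_A=1-(1-\eta)^2s_A$. The rigid variables have softness zero. A loop consisting of them would contribute more than 1 to (8), so $r$ is admissible. By (2) and $s_A\le1$, the gain $\gamma_A$ is at most the left side of (8). Hence $\gamma_A\le\eta$, and (6) follows.

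For the last assertion, take $\eta=1/2$. The left side of (8) is then at most $De^{-(3+4\ln D)/4}=e^{-3/4}<1/2$. $\square$

For short loops it is better to use (6) directly. Consider an isolated loop of six variables whose table entries lie in $[1/3,2/3]$. The choice $r_A=0.7$ on the loop satisfies (6), because $0.3\le\frac12(1-0.7^5)^2$. If the links are weak enough, three per loop suffice.

**Corollary 3.8.** *Suppose that $S\subseteq V$ contains at least three variables of every loop. Suppose also that each variable of $S$ lies on at most $D$ loops, where $D\ge1$, and has softness at least $1-1/(8D)$. Then $B$ has a model, whatever the tables outside $S$.*

**Proof.** Take $r_A=1/(4D)$ on $S$ and $r_A=1$ elsewhere. For $A\in S$, inequality (2) gives $\gamma_A\le1/(16D)$. Therefore
$$s_A(1-\gamma_A)^2\ge\Bigl(1-\frac1{8D}\Bigr)^2\ge1-r_A.\qquad\square$$

A variable on a loop may depend strongly on causes upstream of the loop. Such dependence need not count against its softness.

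**Corollary 3.9.** *Partition $V$ into blocks $V_1,\dots,V_h$ so that rules for $V_i$ mention only $V_1,\dots,V_i$. For an assignment $u$ to the blocks before $V_i$, form $B_{i,u}$ from the rules for $V_i$ by deleting those that contradict $u$ and erasing the assignments of $u$ from the rest. If every $B_{i,u}$ satisfies the hypothesis of Theorem 3.5, then $B$ has a model.*

**Proof.** Draw the blocks in order, drawing $V_i$ from a model of $B_{i,u}$ when the earlier blocks have value $u$. For a rule for $V_i$, the equation of Definition 2.3 holds conditionally on each $u$. Average over $u$. $\square$

Thus softness and loops may be measured within one strongly connected component, with everything upstream held fixed.

Finally, condition (6) can be certified without listing the loops. A *link* is a pair $(Y,A)$ such that $Y$ occurs in the antecedent of a rule for $A$. We say that it *ends in* $A$, and call it damped if $A$ is. Draw an arc from $(Y,A)$ to $(A,A')$ when some rule for $A$ mentioning $Y$ and some rule for $A'$ mentioning $A$ have compatible antecedents. For damped links $e,e'$, write $e\rightsquigarrow e'$ if a path of positive length leads from $e$ to $e'$ with no damped link in its interior.

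**Algorithm 3.1**

*Input:* A BKB $B$, rational lower bounds $\hat s_A\le s_A$, and a rational vector $r$.

*Output:* "Certified" or "not certified".

1. Build the graph of links. If some cycle has no damped link, return "not certified".
2. For each damped $A$, consider the sequences $e_0\rightsquigarrow e_1\rightsquigarrow\cdots\rightsquigarrow e_j\rightsquigarrow e_0$ with $0\le j<n$, where $e_0$ ends in $A$ and $e_1,\dots,e_j$ do not. Weight each sequence by the product of $r$ over the ends of $e_1,\dots,e_j$. Let $\hat\gamma_A$ be the total weight.
3. Return "certified" if $\hat\gamma_A<1$ and $1-r_A\le\hat s_A(1-\hat\gamma_A)^2$ for every damped $A$. Otherwise return "not certified".

**Proposition 3.10.** *Algorithm 3.1 runs in polynomial time. If it returns "certified", then $r$ is admissible and satisfies (6).*

**Proof.** The relation $\rightsquigarrow$ is computed by graph search, and each $\hat\gamma_A$ by at most $n$ matrix multiplications.

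Every live cycle gives a cycle of links, so step 1 ensures admissibility. A loop through a damped $A$ gives a sequence in step 2 whose links $e_1,\dots,e_j$ end in its other damped variables. Rigid variables always belong to $O_r$. A union bound over these sets of damped variables gives $\gamma_A\le\hat\gamma_A$, and (6) follows. $\square$

### 3.4. How much softness is necessary

We show that Theorem 3.7 is close to optimal. The first example rests on the classical inequality for a cycle of binary constraints that cannot all hold.

**Theorem 3.11.** *Let $g\ge2$, and let $s_1,\dots,s_g\in[0,1]$ satisfy $\sum_i s_i/(1+s_i)<1$. There is a BKB with exactly one loop, whose variables have these softnesses, that has no model. The condition holds whenever $\sum_is_i\le1$. It also holds when at most two of the $s_i$ are positive and these are below 1.*

**Proof.** Take binary variables $A_1,\dots,A_g$. The *preferred value* of $A_i$ is $A_{i-1}$ for $i>1$, and $1-A_g$ for $i=1$. For each value of the predecessor, include a rule of weight $1/(1+s_i)$ for the preferred value and a rule of weight $s_i/(1+s_i)$ for the other. Then $A_i$ has softness $s_i$.

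In every world, at least one variable differs from its preferred value. In a model, the expected number of such variables would be $\sum_is_i/(1+s_i)<1$. This is impossible. $\square$

So the constant 4 in Theorem 3.7 cannot be lowered to 1, and "three" in Corollary 3.8 cannot be lowered to "two". The next example shows that the required softness must grow with the number of loops. It uses majority voting to resist noise, as in von Neumann [11].

**Theorem 3.12.** *There is a constant $c>0$ such that, for every sufficiently large $D$, some BKB that can be filled out has no model, although each variable lies on at most $D$ loops and every loop satisfies*
$$s(C)\ge\frac{c\ln D}{\ln\ln\ln D}.$$

**Proof.** For $g\ge3$, let $w=w(g)$ be the least odd integer greater than $18\ln g$. Arrange $g$ layers of $w$ binary variables in a ring. The preferred value of a layer is the majority of the preceding layer, negated in the case of the first layer.

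The $j$th variable of a layer reads the whole preceding layer and the first $j-1$ variables of its own layer. For each assignment to these variables, it has a rule of weight $2/3$ for the preferred value and a rule of weight $1/3$ for the other. Every variable has softness $1/2$.

Suppose that there is a model. By the chain rule, given the preceding layer, the variables of a layer are independent and take the preferred value with probability $2/3$. Hoeffding's inequality [9] bounds by $e^{-2w\delta^2}$ the probability that an average of $w$ independent bits falls at least $\delta$ below its mean. With $\delta=1/6$, the majority of a layer differs from its preferred value with probability at most $e^{-w/18}<1/g$. Hence, with positive probability, every layer has its preferred majority. The negation at the first layer makes this impossible.

Dependence within a layer is acyclic, so every live cycle visits all layers. Conversely, any choice of one variable per layer carries a live cycle. The loops are therefore exactly these choices. Each has softness $g/2$, and each variable lies on $w^{g-1}$ of them.

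Given $D$, take the largest $g$ with $w(g)^{g-1}\le D$. Then $g\le1+\ln D$ and
$$\ln D<g\ln w(g+1)=O(g\ln\ln g).$$
The claimed bound on $g/2$ follows. $\square$

### 3.5. Discussion

Theorem 3.7 gives a discipline for incremental acquisition. The engineer declares a lower bound on the softness of each variable. With $\eta=1/2$, each loop charges $e^{-(s(C)-1)/4}$ to each of its variables, and each variable has a budget of $1/2$. Weights may be revised without any global computation, as long as the tables keep their declared softness. A new rule that respects these bounds incurs charges only for the loops it creates. Deleting a rule is always harmless, since a model of a base is a model of each of its subsets.

The results also apply to ordinary Bayesian networks with directed cycles. With full tables, the loops are the vertex sets of the chordless directed cycles. Theorem 3.5 is then a sufficient condition for the table constraints of [2,18] to have a solution.

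Three limits should be noted. First, (6) is sufficient, and it is not necessary for each individual base. The lower bounds concern the worst case. Second, the distribution of Theorem 3.4 is explicit, but the exact model uses Brouwer's theorem, and we give no polynomial-time method for computing it. Third, we prove no conditional independence properties for that model. Our guarantees concern rule weights and inferences.

## 4. Conclusions

A feedback loop prevents a BKB from ever being completed, but it need not deprive the weights of their meaning. For bases that can be filled out to local tables, small loop gain ensures that all weights are exact conditional probabilities of one distribution, and it bounds the error in the product formula for inferences. When each variable lies on at most $D$ loops, the softness needed per loop in the worst case is logarithmic in $D$, up to a triply logarithmic factor.

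Two questions remain. Can the exact model be computed efficiently? Can the count of loops over all worlds be replaced by the largest count in a single world? Corollary 3.9 permits the latter when the choice among loops is made upstream of them.
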